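# Gomory–Chvátal rank and the size of integer-infeasible subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a rational system of linear inequalities in $n$ variables with no integer solution and Gomory–Chvátal rank at most $r$, where $1\le r\le n$. We prove that it has an integer-infeasible subsystem of size at most $n^5(C\ln(3n/r))^{r+1}\sum_{i\le r}\binom ni$, for an absolute constant $C$, and that $\sum_{i\le r}\binom ni$ inequalities can be necessary. In particular, systems attaining the Doignon–Bell–Scarf bound $2^n$ have rank $\Omega(n)$.

*Keywords:* Integer programming; Cutting planes; Gomory–Chvátal rank; Helly number

## 1. Introduction

If a rational system $Ax\le b$ in $n$ variables has no integer solution, then finitely many rounds of Gomory–Chvátal cuts make its solution set empty [3,15]. The number of rounds needed is the rank. Rank is best understood in the 0/1-cube, where its largest value is now known to be $\Theta(n^2)$ in general [5,13] and $n$ for integer-empty polytopes [2,4]. Pokutta and Schulz [12] showed that an integer-empty polytope in $[0,1]^n$ has rank $n$ exactly when it meets every edge of the cube.

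We read their result as a statement about a second parameter. Let $h(A,b)$ be the least number of rows of $Ax\le b$ that have no common integer solution. Doignon [6], Bell [1] and Scarf [14] proved that $h(A,b)\le 2^n$. It follows from [12] that an integer-empty polytope in the cube has rank $n$ if and only if all its descriptions attain this bound (Proposition 3.1). Neither parameter refers to the cube, which suggests a general question: *how small an integer-infeasible subsystem is guaranteed by rank $r$?* Let $h_n(r)$ be the maximum of $h(A,b)$ over all integer-infeasible rational systems in $n$ variables of rank at most $r$.

Apart from $2^n$, the only earlier bound we know comes from a counting argument that goes back to Chvátal, Cook and Hartmann [4]. The final contradiction uses at most $n+1$ cuts, and each cut uses at most $n$ inequalities of the preceding round. Hence $h_n(r)\le(n+1)n^r$, and $h(A,b)=2^n$ forces rank $\Omega(n/\log n)$. Pokutta and Schulz [11] obtained a lower bound of this order for a broad class of cutting-plane procedures in the cube. They also constructed a procedure in that class with worst-case rank $O(n/\log n)$. Removing the logarithm therefore requires specific properties of the cuts.

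Write $\binom n{\le r}=\sum_{i\le r}\binom ni$. Our main theorem states that, for an absolute constant $C$ and all $1\le r\le n$,

$$\binom n{\le r}\;\le\;h_n(r)\;\le\;n^5\Bigl(C\ln\frac{3n}{r}\Bigr)^{r+1}\binom n{\le r}.$$

Thus $\log h_n(r)=\Theta\bigl(\log\binom n{\le r}\bigr)$ throughout this range. If both $r$ and $n/r$ tend to infinity, then $\log h_n(r)=(1+o(1))\,r\log(n/r)$. No bounds on the variables or the coefficients are assumed. We also show that $h(A,b)=2^n$ forces rank at least $n/22$ for large $n$. The exact value $n$ is special to the cube: outside it, a polytope all of whose descriptions have $h(A,b)=2^n$ can have rank at most $\lceil 2n/3\rceil$.

Section 2 fixes notation and lists the known results that we use. Section 3.1 treats the cube and gives the examples. Section 3.2 introduces balanced measures, whose barycenters take over the role of the half-integral points in [4,12]. Section 3.3 shows how to move such a barycenter past a single cut, and Section 3.4 proves the main theorem.

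## 2. Preliminaries

All systems and polyhedra are rational. The *Gomory–Chvátal closure* $P'$ of a polyhedron $P\subseteq\mathbb R^n$ consists of the points that satisfy $ax\le\lfloor d\rfloor$ whenever $a\in\mathbb Z^n$ and $ax\le d$ is valid for $P$. It is a polyhedron contained in $P$, and taking closures preserves inclusions [15]. Put $P^{(0)}=P$ and $P^{(k+1)}=(P^{(k)})'$. If $P$ is *integer-empty*, that is, $P\cap\mathbb Z^n=\emptyset$, then $\mathrm{rk}(P)$ is the least $r$ with $P^{(r)}=\emptyset$. The rank of a system is that of its solution set.

The following criterion is immediate from the definition.

**Lemma 2.1.** *Let $x\in\mathbb R^n$. If for every $a\in\mathbb Z^n$ there is $q\in P$ with $aq\ge\lceil ax\rceil$, then $x\in P'$.*

We also use Helly's theorem and three further results.

**Lemma 2.2** ([15, Chapter 23]). *If $F$ is a face of a polyhedron $P$, then $F^{(k)}=P^{(k)}\cap F$ for all $k$.*

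**Theorem 2.3** ([12, Theorem 3.12]). *An integer-empty polytope $P\subseteq[0,1]^n$ has rank $n$ if and only if it meets every edge of the cube. In that case, $P'$ is the set of $x\in[0,1]^n$ with $\sum_{i\in S}x_i+\sum_{i\notin S}(1-x_i)\ge1$ for all $S\subseteq\{1,\dots,n\}$.*

**Theorem 2.4** ($\varepsilon$-net theorem [10]). *Let $\mathcal R$ be a family of subsets of a finite probability space, of VC-dimension at most $d$, where $d\ge1$. If every member has probability at least $\varepsilon\in(0,\frac12]$, then some set of size $O((d/\varepsilon)\log(d/\varepsilon))$ meets every member.*

A *measure* is a finitely supported function $\nu:\mathbb Z^n\to\mathbb R_+$. We write $\nu(X)$ for the mass of a set $X$, $|\nu|$ for the total mass, $\nu|_X$ for the restriction to $X$, and $w\nu$ for the pointwise product with a function $w\ge0$. For $\nu\neq0$, the symbols $\mathbb E_\nu$ and $\Pr_\nu$ refer to the distribution $\nu/|\nu|$, whose mean is the *barycenter* of $\nu$. Finally, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

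## 3. Integer-infeasible systems of rank at most $r$

### 3.1. Systems without small infeasible subsystems

We begin with the cube. That rank $n$ requires $2^n$ inequalities was already noted by Eisenbrand and Schulz [8].

**Proposition 3.1.** *An integer-empty polytope $P\subseteq[0,1]^n$ has rank $n$ if and only if $h(A,b)=2^n$ for every system $Ax\le b$ describing $P$.*

**Proof.** Let $\mathrm{rk}(P)=n$. By Theorem 2.3, $P$ meets every edge and contains the midpoint of any two nonadjacent vertices of the cube. Hence an inequality valid for $P$ is violated by at most one vertex, and $h(A,b)=2^n$.

Otherwise, $P$ misses an edge. For a face $F$ of the cube, let $\ell_F(x)$ be the sum of $x_i$ over the coordinates that $F$ fixes to $0$ and of $1-x_i$ over those it fixes to $1$. Let $F$ range over the missed edge and the $2^n-2$ vertices outside it. For small rational $\varepsilon>0$, the $2^n-1$ inequalities $\ell_F(x)\ge\varepsilon$ are valid for $P$, so we may add them to a description. They have no common integer solution, since $\ell_F(z)\le0$ whenever $F$ contains the vertex of the cube nearest to $z\in\mathbb Z^n$. □

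The lower bound in the main theorem comes from a cardinality constraint. The rank estimate in its proof is known; see [7].

**Proposition 3.2.** *For $1\le r\le n$, we have $h_n(r)\ge\binom n{\le r}$.*

**Proof.** Let $Q_r=\{x\in[0,1]^n:\sum_ix_i\le r\}$. To this description add $\ell_{\{v\}}(x)\ge\frac12$ for each of the $\binom n{\le r}$ integer points $v$ of $Q_r$. Each such $v$ violates only its own inequality, so every integer-infeasible subsystem contains all the added rows.

It remains to show that every integer-empty polytope $P\subseteq Q_r$ has rank at most $r$. For $r=0$, $P$ is empty. For $r\ge1$, the face $P\cap\{x_i=1\}$ is an integer translate of a polytope in $Q_{r-1}$. By induction and Lemma 2.2, $x_i<1$ holds on $P^{(r-1)}$ for every $i$. Thus $P^{(r)}\subseteq\{0\}\cap P=\emptyset$. □

Next we show that neither Theorem 2.3 nor Proposition 3.1 carries over unchanged when the cube is replaced.

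**Proposition 3.3.** *For every $n$, there is an integral polytope $Q\subseteq\mathbb R^n$ with $2^n$ vertices and no other integer points such that every integer-empty polytope $P\subseteq Q$ has rank at most $\lceil2n/3\rceil$. One such $P$ meets every edge of $Q$ and has $h(A,b)=2^n$ for all its descriptions.*

**Proof.** Let
$$R=\mathrm{conv}\{(y_1,\,y_2,\,y_1y_2+y_3):y\in\{0,1\}^3\}.$$
Its integer points are its eight vertices. Each of the valid inequalities $x_3\ge0$, $x_3-x_1\le1$ and $x_3-x_2\le1$ defines a triangular face that projects onto three vertices of the unit square in $(x_1,x_2)$. The barycentric coordinates of such a triangle are therefore affine functions with integer coefficients. On an integer-empty polytope inside the triangle they are all less than $1$. On its closure they are all at most $0$, so the closure is empty.

Now let $P\subseteq R$ be integer-empty. By Lemma 2.2, $P'$ misses the three triangles. Hence $P^{(2)}$ satisfies $1\le x_3\le\min\{x_1,x_2\}$. The only such point of $R$ is $(1,1,1)$, so $\mathrm{rk}(P)\le2$.

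Bounds of this kind add under products. Suppose that integer-empty polytopes in $R_1$ and $R_2$ have rank at most $r_1$ and $r_2$, and that all integer points of $R_2$ are vertices. If $P\subseteq R_1\times R_2$ is integer-empty, then $P^{(r_1)}$ misses $R_1\times\{v\}$ for every integer point $v\in R_2$, by Lemma 2.2. Its projection to $R_2$ is thus integer-empty, and $r_2$ further rounds suffice.

Write $n=3m+s$ with $0\le s\le2$, and take $Q=R^m\times[0,1]^s$. The resulting bound is $2m+s=\lceil2n/3\rceil$. For the last claim, let $P$ be the convex hull of the midpoints of all pairs of distinct vertices of $Q$. It is integer-empty, and each inequality valid for it is violated by at most one vertex of $Q$. □

### 3.2. Balanced measures

Fix $0<\alpha\le\frac1{26}$ and put
$$\beta=1-13\alpha,\qquad \Lambda=5\ln\frac1\alpha,\qquad \gamma=\frac{\alpha}{110\Lambda}.$$

A *pair* $(\nu,L)$ consists of an affine subspace $L\subseteq\mathbb R^n$ and a nonzero measure $\nu$ supported in $L$. Its *weight* is
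$$W(\nu,L)=|\nu|\,\beta^{\dim L}.$$
The pair is *$\rho$-balanced* if $\nu(H)\beta^{\dim H}\le\rho\,W(\nu,L)$ for every nonempty affine subspace $H\subseteq L$. Scaling $\nu$ does not affect this property.

If $H\subseteq L$ maximizes $\nu(H)\beta^{\dim H}$, we call $(\nu|_H,H)$ a *core* of $(\nu,L)$. A core exists, since only finitely many values occur. It is $1$-balanced and has weight at least $W(\nu,L)$. This device is modelled on the restoration of blockwise density in communication complexity [9], with affine subspaces in place of subcubes.

We shall repeatedly reweight a measure. If balance is lost, then the core lies where the new weights are above average.

**Lemma 3.4.** *Let $(\nu,L)$ be $\bar\rho$-balanced, and let $w\ge0$ with $\mathbb E_\nu w>0$. If $(w\nu,L)$ is not $\rho$-balanced and $H$ is the subspace of one of its cores, then*
$$(w\nu)(H)\ge\frac{\rho}{\bar\rho}\,(\mathbb E_\nu w)\,\nu(H).$$

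**Proof.** Compare $(w\nu)(H)\beta^{\dim H}>\rho\,(\mathbb E_\nu w)\,W(\nu,L)$ with $\nu(H)\beta^{\dim H}\le\bar\rho\,W(\nu,L)$. □

### 3.3. The case of a single cut

In this section we fix $\rho\in[1+\alpha,1+2\alpha]$ and an affine function $g$ that is integer-valued on $\mathbb Z^n$. A *$t$-advance* of $(\nu,L)$ is a $\rho$-balanced pair $(\nu',L')$ such that

- $\nu'\le\nu$, $L'\subseteq L$ and $W(\nu',L')\ge t\,W(\nu,L)$, and
- either $g\ge1$ on the support of $\nu'$, or $\mathbb E_{\nu'}g\ge2$.

The difficulty is that the positive part of $g$ may come from very little mass, spread over many scales. Passing to a core could then discard all of it. We first treat two situations in which this can be avoided: there are few scales, or there is slack in the balance condition.

**Lemma 3.5.** *Let $(\nu,L)$ be $\rho$-balanced, with $\sigma:=\mathbb E_\nu g^+\ge\alpha$ and $\mathbb E_\nu g^-\le2\sigma$. Put $T=\sigma/\alpha^4$. Suppose that*

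(a) $\mathbb E_\nu(g-T)^+\le\sigma/2$, *or*

(b) $(\nu,L)$ *is $(1+\alpha/2)$-balanced.*

*Then $(\nu,L)$ has a $t$-advance with $t=\min\{\sigma,1\}/(26\Lambda)$.*

**Proof.** Let $K=4\Lambda(2\sigma+4)/\sigma$, so that $K+1\le25\Lambda/\min\{\sigma,1\}$. For a number $M\ge4$, to be chosen below, define
$$w=(1-g^-/M)^++K\cdot\mathbf 1_{\{g\ge M\}}.$$
Then $0\le w\le K+1$ and
$$\mathbb E_\nu w\ge1-2\sigma/M+K\Pr\nolimits_\nu[g\ge M].\tag{1}$$
Checking the ranges $g<-M$, $-M\le g<0$, $0\le g<M$ and $g\ge M$ shows that $wg\ge M(w-1)$ everywhere. Hence, for any $H$ with $\nu(H)>0$,
$$(w\nu)(H)\ge\Bigl(1+\frac4M\Bigr)\nu(H)\quad\Longrightarrow\quad\mathbb E_{w\nu|_H}\,g\ge\frac{4M}{M+4}\ge2.\tag{2}$$

Our *candidate* is $(w\nu,L)$ if this pair is $\rho$-balanced, and one of its cores otherwise. In either case we divide the measure by $K+1$. If $\mathbb E_\nu w\ge25/26$ and the mean of $g$ under the candidate is at least $2$, then the candidate is a $t$-advance.

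*Case 1: (a) holds.* Since $\sigma=\int_0^\infty\Pr_\nu[g\ge u]\,du$, we have
$$\int_{\sigma/4}^{T}\Pr\nolimits_\nu[g\ge u]\,du\ge\frac\sigma4,\qquad\text{while}\qquad\int_{\sigma/4}^T\frac{du}u=\ln\frac4{\alpha^4}<\Lambda.$$
So some $u>0$ satisfies $u\Pr_\nu[g\ge u]\ge\sigma/(4\Lambda)$.

If $u<4$, then $\Pr_\nu[g\ge1]\ge\sigma/(16\Lambda)$ by integrality, and a core of $(\nu|_{\{g\ge1\}},L)$ is a $t$-advance. If $u\ge4$, take $M=u$. Then (1) gives $\mathbb E_\nu w\ge1+4/M$. The premise of (2) therefore holds for $H=L$. If balance is lost, it holds for the core as well, by Lemma 3.4. So the candidate is a $t$-advance.

*Case 2: (b) holds and (a) fails.* Take $M=T\ge\alpha^{-3}$. By (1), $\mathbb E_\nu w\ge1-2\alpha^4\ge25/26$. Moreover, $w(g-2)\ge-g^--2+K(g-T)^+$ pointwise, so
$$\mathbb E_\nu[w(g-2)]\ge-2\sigma-2+K\sigma/2\ge0.$$
This settles the case in which $(w\nu,L)$ is $\rho$-balanced. Otherwise, Lemma 3.4 shows that the subspace $H$ of the core satisfies
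$$\frac{(w\nu)(H)}{\nu(H)}\ge\frac{1+\alpha}{1+\alpha/2}\,(1-2\alpha^4)\ge1+4\alpha^3\ge1+\frac4M,$$
and (2) applies. □

In the remaining situation, a different reweighting either gives an advance at once or creates the slack required in (b).

**Lemma 3.6.** *Let $(\nu,L)$ be $\rho$-balanced. If $g$ is not identically zero on $L$ and $\mathbb E_\nu g\ge-\alpha$, then $(\nu,L)$ has a $t$-advance with $t=\alpha/(104\Lambda)$.*

**Proof.** The set $L\cap\{g=0\}$ is empty or a hyperplane of $L$. Thus $\Pr_\nu[g=0]\le\rho\beta\le1-11\alpha$, and $\mathbb E_\nu|g|\ge11\alpha$ by integrality. Let $\sigma=\mathbb E_\nu g^+$. Since $\mathbb E_\nu g^-\le\sigma+\alpha$, we obtain $\sigma\ge5\alpha$ and $\mathbb E_\nu g^-\le2\sigma$.

If condition (a) of Lemma 3.5 holds, we are done. Otherwise, by continuity, there is $M>\sigma/\alpha^4\ge5\alpha^{-3}$ with $\mathbb E_\nu(g-M)^+=\alpha$. Define
$$\varphi=\min\{g^+,M\}-\tfrac12g^-,\qquad\theta=\frac3{\alpha M},\qquad w=(1+\theta\varphi)^+.$$
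Then $\theta\le\alpha^2$ and $w\le4/\alpha$. Also,
$$\mathbb E_\nu\varphi\ge\sigma-\alpha-\frac{\sigma+\alpha}2\ge\alpha,\qquad\text{so}\qquad\mathbb E_\nu w\ge1+\theta\alpha.$$

*Case 1: $(w\nu,L)$ is $\rho$-balanced.* At integer points, $(w-1)(g-2)$ is nonnegative unless $g=1$, where it equals $-\theta$. Where $g\ge M$, it is at least $(3/\alpha)(g-M)$. Therefore
$$\mathbb E_\nu[w(g-2)]=\mathbb E_\nu g-2+\mathbb E_\nu[(w-1)(g-2)]\ge-\alpha-2-\theta+3>0.$$
Hence $(\frac\alpha4w\nu,L)$ is an $\frac\alpha4$-advance.

*Case 2: $(w\nu,L)$ is not $\rho$-balanced.* Let $(\nu_1,H)$ be a core of this pair, so that $\nu_1=w\nu|_H$, and put $\nu_2=\min\{w,1\}\,\nu|_H$. We have $W(\nu_1,H)\ge W(\nu,L)$, and Lemma 3.4 gives $|\nu_1|\ge(1+\theta\alpha)\nu(H)$.

The pointwise inequalities $\theta\varphi w\ge\theta\varphi\min\{w,1\}\ge w-1$ now yield
$$\sum_v\varphi(v)\nu_1(v)\ \ge\ \sum_v\varphi(v)\nu_2(v)\ \ge\ \frac{|\nu_1|-\nu(H)}\theta\ \ge\ \alpha\,\nu(H)\ \ge\ \alpha|\nu_2|.$$
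Thus $\mathbb E_{\nu_j}g^-\le2\,\mathbb E_{\nu_j}g^+$ for $j=1,2$, and $\mathbb E_{\nu_2}g^+\ge\alpha$.

Suppose first that $\mathbb E_{\nu_1}g^+\ge1$. Apply Lemma 3.5(b) to the $1$-balanced pair $(\frac\alpha4\nu_1,H)$. As $\frac\alpha4\nu_1\le\nu$, the result is a $t$-advance of $(\nu,L)$.

Suppose instead that $\mathbb E_{\nu_1}g^+<1$. From $(w-1)^+\le\theta g^+w$ we get
$$|\nu_1|-|\nu_2|\le\theta\,|\nu_1|\,\mathbb E_{\nu_1}g^+\le\alpha^2|\nu_1|.$$
Since $\nu_2\le\nu_1$ and $(1-\alpha^2)^{-1}\le1+\alpha/2$, the pair $(\nu_2,H)$ is $(1+\alpha/2)$-balanced. Its weight is at least $\frac14W(\nu,L)$, and $\nu_2\le\nu$. Applying Lemma 3.5(b) to it again gives a $t$-advance of $(\nu,L)$. □

### 3.4. The general case

A measure $\mu$ is a *packing* for $Ax\le b$ if, for each row, the points violating that row have total mass at most $1$. Fix a packing $\mu$, and let $P=\{x:Ax\le b\}$ and $D=n(n+1)$.

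The barycenter of a measure $\nu\le\mu$ need not lie in $P$, because a few points may violate a row by a large amount. We correct this with the argument used to prove the centerpoint theorem. Let $|\nu|>D$. For $X\subseteq\mathbb Z^n$, let $Z_X(\nu)$ be the set of barycenters of all measures $\tilde\nu\le\nu$ with $\tilde\nu(X)=0$ and $|\tilde\nu|=|\nu|-D$. Put
$$Z(\nu)=\bigcap_{X:\ \nu(X)\le n}Z_X(\nu).$$

**Lemma 3.7.** *If $(\nu,L)$ is a pair with $\nu\le\mu$ and $|\nu|>D$, then $\emptyset\ne Z(\nu)\subseteq P\cap L$.*

**Proof.** The intersection involves finitely many distinct convex sets. Any $n+1$ of them have a common point, because the union of the corresponding sets $X$ has mass at most $D$. So $Z(\nu)\neq\emptyset$ by Helly's theorem. Taking for $X$ the points that violate a given row shows that $Z(\nu)$ satisfies that row. The inclusion in $L$ is clear. □

**Theorem 3.8.** *Let $k\ge0$ be an integer. If $Ax\le b$ has a packing $\mu$ with $|\mu|\ge D\beta^{-n}\gamma^{-(k+1)}$, then $P^{(k)}\neq\emptyset$.*

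**Proof.** Adding the inequalities of a box that contains the support of $\mu$ keeps $\mu$ a packing and can only shrink the closures. So we may assume that $P$ is a polytope.

Let $\rho_k=1+\alpha+\alpha^{k+1}$. Say that a pair $(\nu,L)$ has *level $k$* if $\nu\le\mu$, the pair is $\rho_k$-balanced, and $W(\nu,L)\ge D\gamma^{-(k+1)}$. For $k\ge1$, a pair of level $k$ also has level $k-1$. A core of $(\mu,\mathbb R^n)$ has level $k$. By Lemma 3.7, it therefore suffices to prove the following for all $k\ge0$.

*Claim. If $(\nu,L)$ has level $k$, $y\in Z(\nu)$, $p\in P\cap L$ and $0\le\delta\le\gamma^k$, then $x=(1-\delta)y+\delta p$ lies in $P^{(k)}$.*

For $k=0$, this follows from Lemma 3.7 and convexity. Let $k\ge1$ and $a\in\mathbb Z^n$, and define
$$g(u)=au-\lceil ax\rceil+1.$$
By Lemma 2.1, it is enough to find $q\in P^{(k-1)}$ with $g(q)\ge1$. Note that $x\in P\cap L$ and $g(x)>0$. In particular, $g$ is not identically zero on $L$. Let $g^*>0$ be the maximum of $g$ over $P\cap L$, attained at $p^*$.

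*Case 1: $g^*\ge2\gamma^{1-k}$.* Put $\lambda=\gamma^{k-1}/2$ and $q=(1-\lambda)x+\lambda p^*$. Then $g(q)\ge\lambda g^*\ge1$. We can write $q=(1-\delta')y+\delta'p'$ with $p'\in P\cap L$ and $0\le\delta'\le\delta+\lambda\le\gamma^{k-1}$. Hence $q\in P^{(k-1)}$ by induction.

*Case 2: $g^*<2\gamma^{1-k}$.* Here
$$(1-\delta)g(y)=g(x)-\delta g(p)\ge-\delta g^*\ge-2\gamma,$$
so $g(y)\ge-\alpha$.

Apply Helly's theorem to $L\cap\{g>g^*\}$ and the halfspaces given by the rows. Since $P\ne\emptyset$, it shows that at most $n$ rows already imply $g\le g^*$ on $L$. Thus $\nu(\{g>g^*\})\le n$. By the definition of $Z(\nu)$, the point $y$ is the barycenter of a measure $\tilde\nu\le\nu$ on whose support $g\le g^*$, and
$$|\tilde\nu|=|\nu|-D\ge(1-\gamma^{k+1})|\nu|.$$
As $\rho_{k-1}-\rho_k=\alpha^k(1-\alpha)\ge2\gamma^{k+1}$, we have $\rho_k\le(1-\gamma^{k+1})\rho_{k-1}$. So $(\tilde\nu,L)$ is $\rho_{k-1}$-balanced. Moreover, $\mathbb E_{\tilde\nu}g=g(y)\ge-\alpha$.

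Lemma 3.6, with $\rho=\rho_{k-1}$, provides an advance $(\nu',L')$ of $(\tilde\nu,L)$ with
$$W(\nu',L')\ge\frac{\alpha}{104\Lambda}\,(1-\gamma^{k+1})\,W(\nu,L)\ge\gamma\,W(\nu,L).$$
This pair has level $k-1$. Choose any $q\in Z(\nu')$. By induction, with $\delta=0$ and $p=q$, we have $q\in P^{(k-1)}$.

If $g\ge1$ on the support of $\nu'$, then $g(q)\ge1$. Otherwise $\mathbb E_{\nu'}g\ge2$. The point $q$ is the barycenter of a measure obtained from $\nu'$ by removing mass $D$, and $g\le g^*$ on the removed part. Since $|\nu'|\ge D\gamma^{-k}\ge Dg^*$, we get
$$(|\nu'|-D)\,g(q)\ge2|\nu'|-Dg^*\ge|\nu'|.$$
So $g(q)\ge1$ in this case too. □

We now pass from packings to subsystems.

**Corollary 3.9.** *Let $Ax\le b$ be integer-infeasible of rank at most $r$, and let $N=D\beta^{-n}\gamma^{-(r+1)}$. Then $h(A,b)=O(nN\log(nN))$, with an absolute implied constant.*

**Proof.** For $v\in\mathbb Z^n$, let $R_v$ be the set of rows that $v$ violates. These sets are nonempty, and only finitely many distinct ones occur. By Theorem 3.8, every packing has mass less than $N$. Linear programming duality therefore gives nonnegative weights on the rows, of total at most $N$, under which every $R_v$ has weight at least $1$. After normalization, every $R_v$ has probability at least $1/N$.

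The sets $R_v$ are cut out of the vectors $(A_i,b_i)\in\mathbb R^{n+1}$ by open halfspaces whose boundaries contain the origin. Their VC-dimension is thus at most $n+1$. By Theorem 2.4, some $O(nN\log(nN))$ rows meet every $R_v$. These rows have no common integer solution. □

We can now state and prove the main result.

**Theorem 3.10.** *There is an absolute constant $C$ such that the following hold.*

(a) *For all $1\le r\le n$,*
$$\binom n{\le r}\le h_n(r)\le n^5\Bigl(C\ln\frac{3n}r\Bigr)^{r+1}\binom n{\le r}.$$

(b) *For all sufficiently large $n$, every integer-infeasible rational system in $n$ variables with $h(A,b)=2^n$ has rank at least $n/22$. For every $n$, some such system has rank at most $\lceil2n/3\rceil$.*

**Proof.** (a) The lower bound is Proposition 3.2. For the upper bound, take $\alpha=r/(26n)$. Since $1-u\ge4^{-u}$ on $[0,\frac12]$, we have $\beta^{-n}\le2^r$. Also,
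$$\gamma^{-1}=14300\,\frac nr\ln\frac{26n}r.$$
So in Corollary 3.9 we have $N\le D(2/\gamma)^{r+1}$ and $\log(nN)=O(n)$. For a suitable absolute constant $C$, it follows that
$$h_n(r)\le n^4\Bigl(C\,\frac nr\ln\frac{3n}r\Bigr)^{r+1}.$$
The claim follows from $(n/r)^{r+1}\le n\binom n{\le r}$.

(b) Take $\alpha=1/200$. Then $\beta=0.935>2^{-0.1}$ and $\gamma^{-1}=110000\ln200<2^{19.2}$. If the rank is less than $n/22$, then $N=O(n^2\,2^{0.98n})$, and Corollary 3.9 gives $h(A,b)<2^n$ for large $n$. The second statement is contained in Proposition 3.3. □

The theorem also applies to feasible integer programs. Let $c\in\mathbb Z^n$ and $d\in\mathbb Z$, and suppose that $cx\le d$ is valid for $P^{(r)}$. Adding $cx\ge d+1$ to $Ax\le b$ gives an integer-infeasible system of rank at most $r$. Hence at most $h_n(r)$ of the original rows imply $cx\le d$ over the integers.

We do not know the best constant in Theorem 3.10(b), or whether the logarithm in part (a) can be removed. Our argument also does not cover split cuts.
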